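# Distribution-Free Almost Complete Rates in Single Index Regression for Functional Quasi-Associated Time Series

Claude

*Autonomous unpublished manuscript*

**Abstract:**

- We study kernel regression in the single functional index model with a known index. The data are strictly stationary and quasi-associated, with exponential or stretched exponential covariance decay. The link is Hölder, the response has a moment of order $p>4$, the kernel is Lipschitz, nonincreasing and compactly supported, and $nh_n\ge n^\gamma$ with $\gamma>2/(p-2)$. For every law $\mu$ of the projected regressor, we obtain the almost complete rate $h_n^\beta+\sqrt{\log n/(nh_n)}$ at $\mu$-almost every point, with no assumption on marginal or joint small ball probabilities. At almost every point where a logarithmic potential of $\mu$ is finite, we find the exact constant and the limit law of the stochastic error. Serial dependence enters them only through exact ties. For atomless $\mu$, the stochastic error has the independent-data rate almost everywhere, for all such series, if and only if this potential is finite $\mu$-almost everywhere.

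**Keywords:**

- *single functional index model; kernel regression; quasi-association; almost complete convergence; singular design; logarithmic potential.*

**AMS Subject Classification:**

- 62G05, 62G08, 62G20, 62M10.

## 1. INTRODUCTION

The single functional index model explains a real response $Y$ by a curve $X$ through one projection $\langle\theta,X\rangle$. Its kernel estimator was studied for independent data in [9]. Quasi-association, introduced in [4] and carried to Hilbert spaces by Douge (see [7]), covers many time series that are not mixing.

Bouzebda, Laksaci and Mohammedi [2] combined the two settings. Their main theorem states that, under exponential covariance decay, the error at a point is

$$O_{\rm a.co.}\Big(h_n^\beta+\sqrt{\chi^{1/2}\log n/(nG^2)}\Big),\qquad \chi=\max(\psi,G^2).\tag{1.1}$$

Here $G$ is the probability that one observation falls in the smoothing window, and $\psi$ is the largest probability that two given observations both do. If $\psi\asymp G\asymp h_n$, the stochastic term is $\sqrt{\log n/(nh_n^{3/2})}$, which is polynomially worse than for independent data. A nearest neighbours version appears in [3].

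Restrictions on pairs of observations are common in this literature. The central limit theorem of [7] assumes $\psi=O(G^2)$. The recent work [1] on weakly dependent regression assumes bounded joint densities. The rates of [13] for mixing functional data depend on the exponents of joint small ball probabilities. For independent data, by contrast, pointwise results are known at almost every point for every design law [6, 12]. Singular designs are also considered in [15].

We develop such a distribution-free theory for stationary quasi-associated series with a known index and (stretched) exponential covariance decay. Under the moment, kernel and bandwidth conditions of Section 3, we prove the following.

- At almost every point, $\psi$ can be removed from the rate, whatever the design law.
- At almost every point where a logarithmic potential of the design law is finite, the independent-data rate holds with an explicit exact constant.
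- For atomless design laws, the potential condition is necessary.
- At every point satisfying mild local conditions, the loss due to dependence is at most logarithmic, and a logarithmic loss does occur.

Several ideas come from elsewhere. Collet [5] controlled short returns of dynamical systems on average and passed to almost every point with a maximal function. Lemma 4.5 follows this plan, with new weights that adapt it to an arbitrary marginal law. Viennet [18] avoided joint densities in integrated risk bounds under absolute regularity. Sköld and Roberts [16] showed that repeated values inflate the variance of kernel density estimators for Metropolis–Hastings chains. Comparing blocks through characteristic functions goes back to Newman [14] and is also used in [2, 7].

Section 2 presents the model and Section 3 the assumptions. Section 4 contains the main results. Section 5 compares them with (1.1) and gives confidence intervals, and Section 6 treats two examples. The intermediate results are proved in Section 7.

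## 2. MODEL AND ESTIMATOR

Let $H$ be a separable real Hilbert space with orthonormal basis $(e_k)$, and write $X_i^k=\langle X_i,e_k\rangle$. Lipschitz constants refer to the $\ell^1$ norm.

**Definition 2.1** ([4, 7]). A sequence $(\zeta_i)$ of square integrable random vectors in $\mathbb R^d$ is quasi-associated if, for all finite disjoint $I,J$ and all bounded Lipschitz $f,g$,

$$\big|\mathrm{Cov}\big(f(\zeta_i,i\in I),g(\zeta_j,j\in J)\big)\big|\le \mathrm{Lip}(f)\,\mathrm{Lip}(g)\sum_{i\in I}\sum_{j\in J}\sum_{k,l\le d}|\mathrm{Cov}(\zeta_i^k,\zeta_j^l)|.$$

A sequence $(X_i,Y_i)$ in $H\times\mathbb R$ is quasi-associated if $(X_i^1,\dots,X_i^d,Y_i)$ is so for every $d$.

Let $(X_i,Y_i)_{i\in\mathbb Z}$ be strictly stationary and let $\theta\in H$ be known. The model is

$$Y_i=r(U_i)+\varepsilon_i,\qquad U_i=\langle\theta,X_i\rangle,\qquad \mathbb E(\varepsilon_i\mid U_i)=0.$$

The *design law* $\mu$ is the law of $U_0$. For $x\in H$ we always write $u=\langle\theta,x\rangle$. The estimator of $r(u)$, with $0/0=0$, is

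$$\widehat r_n(x)=\frac{\sum_{i=1}^nY_iK_i}{\sum_{i=1}^nK_i},\qquad K_i=K\Big(\frac{|U_i-u|}{h}\Big),\quad h=h_n.$$

## 3. ASSUMPTIONS AND NOTATION

The positive constants $c,C$ may depend on $u$, but not on $n$ or $h$. Put

$$\lambda_{i,j}=\sum_{k,l}|\mathrm{Cov}(X_i^k,X_j^l)|+\sum_k|\mathrm{Cov}(X_i^k,Y_j)|+\sum_l|\mathrm{Cov}(Y_i,X_j^l)|+|\mathrm{Cov}(Y_i,Y_j)|.$$

The following assumptions are in force throughout.

**(A1)** $(X_i,Y_i)$ is quasi-associated, and $\lambda_{0,k}\le C\exp(-ak^{1/\nu})$ for $k\ge1$, where $a>0$ and $\nu\ge1$.

**(A2)** $\mathbb E|Y_0|^p<\infty$ for some $p>4$.

**(A3)** $|r(v)-r(w)|\le C|v-w|^\beta$ for some $\beta>0$.

**(A4)** $K:[0,\infty)\to[0,1]$ is Lipschitz on $[0,1]$, positive on $[0,1)$ and zero on $(1,\infty)$. Moreover $K(t)\le CK(s)$ for $s\le t$.

Define

$$G(u,h)=\mathbb P(|U_0-u|\le h),\qquad \psi(u,h)=\sup_{k\ne0}\mathbb P(|U_0-u|\le h,\ |U_k-u|\le h),$$

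$$m_j=\mathbb EK_0^j,\qquad \bar r=\mathbb E(Y_0K_0)/m_1,\qquad N_n=nm_1^2/m_2 .$$

The effective sample size $N_n$ satisfies $cnG(u,h/2)\le nm_2\le N_n\le nG(u,h)$. If $K(1)>0$, then $m_1\asymp m_2\asymp G(u,h)$. We call $\sqrt{\log n/N_n}$ the *independent-data rate*.

We say that $(h_n)$ is *admissible at $x$* if the following conditions hold.

**(B1)** For small $h>0$, $G(u,h)>0$ and $\mathbb E\big(|Y_0|^p\mathbf 1_{\{|U_0-u|\le h\}}\big)\le CG(u,h)$.

**(B2)** Either $K(1)=0$, or $G(u,\cdot)$ is Hölder continuous on some interval $[0,h_0]$.

**(B3)** $h_n\to0$, $\log(1/h_n)=O(\log n)$, and $nm_2\ge cn^\gamma$ for some $\gamma>2/(p-2)$.

The normalized long-run variance $V$ is defined by

$$\xi_i=(Y_i-\bar r)K_i,\qquad c_k=\mathbb E(\xi_0\xi_k),\qquad V(u,h)=\frac1{m_2}\sum_{k\in\mathbb Z}c_k,\qquad V_n=V(u,h_n).$$

For $h\ge0$, set

$$\Lambda(u,h)=1+\int\Big(\log^+\frac1{|v-u|\vee h}\Big)^\nu\mu(dv),\qquad \Phi=\Lambda\log^2(e+\Lambda),\qquad L(u)=\Lambda(u,0).$$

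We call $L$ the *potential* of $\mu$. Finally, the *tie variance* is

$$\Sigma(u)=\sum_{k\in\mathbb Z}\sigma_k(u),\qquad \sigma_k(u)=\mathbb E\big(\varepsilon_0\varepsilon_k\mathbf 1_{\{U_k=U_0\}}\mid U_0=u\big).$$

### Some comments on the assumptions

The decay assumed in [2] is the case $\nu=1$. The conditional moment bound of [2] implies (A2) and (B1). We do not need the bound on $\mathbb E(|Y_iY_j|\mid X_i,X_j)$ or the differentiability of $G$ and $\psi$ required there. Stationarity is not listed among the assumptions of [2], although it is used in the proof of asymptotic normality.

Assumption (A4) covers the kernels of [2], which jump at $1$, as well as the usual continuous kernels. Quasi-association controls only Lipschitz functions, so a jump has to be smoothed. This is the only role of (B2).

Condition (B3) replaces (H5) of [2]. As printed, (H5) forces $\delta_n\ge n^{1/p}$ eventually, hence $G=o(n^{-(p-2)/(p-4)})$ and $nG\to0$. We therefore compare rates under (B3).

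The condition $L(u)<\infty$ is mild. It holds as soon as $G(u,h)=O(\log^{-\nu-\epsilon}(1/h))$ for some $\epsilon>0$.

## 4. MAIN RESULTS

### 4.1. The almost complete convergence

We write $\Theta_n=O_{\rm a.co.}(a_n)$ if $\sum_n\mathbb P(|\Theta_n|>\tau a_n)<\infty$ for some $\tau>0$.

**Theorem 4.1.** *Under (A1)–(A4), there is a Borel set $\mathcal E$ with $\mu(\mathcal E)=1$ such that the following statements hold whenever $u=\langle\theta,x\rangle\in\mathcal E$.*

*(i) If $K(1)=0$, every sequence with $h_n\to0$ and $nh_n\ge n^\gamma$, for some $\gamma>2/(p-2)$, is admissible at $x$.*

*(ii) For every admissible sequence,*

$$\widehat r_n(x)-r(u)=O_{\rm a.co.}\Bigg(h_n^\beta+\sqrt{\frac{\Phi(u,h_n)\log n}{N_n}}\Bigg)=O_{\rm a.co.}\Bigg(h_n^\beta+\sqrt{\frac{\log n}{nh_n}}\Bigg).\tag{4.1}$$

*(iii) If $L(u)<\infty$, the series $\Sigma(u)$ converges absolutely and, for every admissible sequence and $\tau>0$,*

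$$\sum_n\mathbb P\Big(|\widehat r_n(x)-\bar r|>\tau\sqrt{\log n/N_n}\Big)\ \begin{cases}<\infty&\text{if }\tau^2>2\Sigma(u),\\=\infty&\text{if }\tau^2<2\Sigma(u).\end{cases}\tag{4.2}$$

In particular, let $K(1)=0$, $p>4+1/\beta$ and $h_n=(\log n/n)^{1/(2\beta+1)}$. Then the rate $(\log n/n)^{\beta/(2\beta+1)}$ holds almost everywhere for every design law.

If $\mathbb P(U_k=U_0)=0$ for all $k\ne0$, then $\Sigma(u)=\mathrm{Var}(Y_0\mid U_0=u)$ almost everywhere. In that case even the constant in (4.2) is that of independent data.

The next theorem has no exceptional set.

**Theorem 4.2.** *Assume (A1)–(A4) and let $(h_n)$ be admissible at $x$. If $v_n\ge V_n$ and $\liminf v_n>0$, then*

$$\sum_n\mathbb P\Big(|\widehat r_n(x)-\bar r|>\tau\sqrt{v_n\log n/N_n}\Big)<\infty\qquad\text{for all }\tau>\sqrt2.$$

*If $\liminf V_n>0$, the series with $v_n=V_n$ diverges for all $\tau<\sqrt2$. Moreover, for small $h$,*

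$$0\le V(u,h)\le C\Big\{1+\min\Big(1,\frac{\psi(u,h)}{m_2}\Big)^{1-2/p}\log^\nu\frac1{hm_2}\Big\}.\tag{4.3}$$

Put $s_n^2=nm_2$, $S_n=\sum_{i=1}^n\xi_i$ and $D_n=(nm_1)^{-1}\sum_{i=1}^nK_i$. By (A3), $|\bar r-r(u)|\le Ch^\beta$. On $\{D_n>0\}$ we have the decomposition

$$\sqrt{N_n}\,\big(\widehat r_n(x)-\bar r\big)=\frac{S_n}{s_nD_n}.\tag{4.4}$$

Both theorems follow from the next five lemmas.

**Lemma 4.1** (see [8, Sections 1.6–1.7]). *Let $\rho$ be a locally finite Borel measure on $\mathbb R$ and let $g\in L^1(\mu)$. For $\mu$-almost every $u$, $G(u,h)>0$ for all $h>0$ and, as $h\to0$,*

$$\rho([u-h,u+h])=O(G(u,h)),\qquad \int_{|v-u|\le h}|g(v)-g(u)|\,\mu(dv)=o(G(u,h)).$$

**Lemma 4.2.** *Under (B1) and (B2), there is $b>0$ such that, for small $h$, (4.3) holds and*

$$\mathbb E\big[(1+|Y_0|^p)K_0^2\big]\le Cm_2,\tag{4.5}$$

$$|c_k|\le C\exp(-b|k|^{1/\nu})\quad\text{whenever } b|k|^{1/\nu}\ge\log(1/h).\tag{4.6}$$

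**Lemma 4.3.** *Under (B1)–(B3), $\sum_n\mathbb P(|D_n-1|>\epsilon)<\infty$ for every $\epsilon>0$.*

**Lemma 4.4.** *Under (B1)–(B3), with $v_n$ as in Theorem 4.2, the series $\sum_n\mathbb P(|S_n|>\tau s_n\sqrt{v_n\log n})$ converges for $\tau>\sqrt2$. It diverges for $\tau<\sqrt2$ if $v_n=V_n$.*

**Lemma 4.5.** *There is a Borel set $\mathcal E$ with $\mu(\mathcal E)=1$ such that every $u\in\mathcal E$ has the following properties as $h\to0$.*

*(a) Condition (B1) holds, and $h\,\Phi(u,h)=O(m_2)$.*

*(b) Under (B2), $V(u,h)=O(\Phi(u,h))$.*

*(c) Under (B2), if $L(u)<\infty$, then $\sum_k|\sigma_k(u)|<\infty$ and $V(u,h)\to\Sigma(u)$.*

**Proof of Theorems 4.1 and 4.2.** Theorem 4.2 follows from (4.4) and Lemmas 4.2–4.4.

Since $\Phi\ge1$, Lemma 4.5(a) gives $m_2\ge ch$, which proves Theorem 4.1(i). For (ii), apply Theorem 4.2 with $v_n=V_n\vee1$. Then use Lemma 4.5(b) and $N_n\ge nm_2\ge cnh_n\Phi(u,h_n)$.

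For (iii), Lemma 4.5(c) gives $V_n\to\Sigma(u)$. For convergence, take $v_n=V_n\vee v$ with $\Sigma(u)<v<\tau^2/2$. For divergence, take $v_n=V_n$. □

### 4.2. The asymptotic normality

**Theorem 4.3.** *Assume (A1)–(A4) and let $(h_n)$ be admissible at $x$. If $\liminf V_n>0$, then $\sqrt{N_n/V_n}\,(\widehat r_n(x)-\bar r)\xrightarrow{\mathcal D}N(0,1)$. If $u\in\mathcal E$ and $L(u)<\infty$, then*

$$\sqrt{N_n}\,\big(\widehat r_n(x)-\bar r\big)\xrightarrow{\mathcal D}N(0,\Sigma(u)).$$

*In both statements $\bar r$ may be replaced by $r(u)$ when $N_nh_n^{2\beta}\to0$.*

This follows from (4.4), Lemmas 4.3 and 4.5(c), and the next lemma, whose first assertion covers the case $\Sigma(u)=0$.

**Lemma 4.6.** *Under (B1)–(B3), $\mathbb ES_n^2=s_n^2(V_n+o(1))$. If $\liminf V_n>0$, then $S_n/(s_n\sqrt{V_n})\xrightarrow{\mathcal D}N(0,1)$.*

### 4.3. The sharpness of the results

In this subsection $\dim H\ge3$.

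**Theorem 4.4.** *(i) Let $\nu\ge1$ and let $\mu$ be any law with a finite second moment. There is a model satisfying (A1)–(A3), with design law $\mu$, $|Y_i|=1$ and $r=0$, such that*

$$\liminf_{h\to0}V(u,h)>1\qquad\text{and}\qquad\liminf_{h\to0}V(u,h)\ge c_\nu L(u)$$

*for every kernel satisfying (A4) and every $u\in\operatorname{supp}\mu$ that is not an atom. Here $c_\nu>0$ depends only on $\nu$. If $L(u)=\infty$ at such a point, the series in (4.2) diverges for every $\tau$ and every admissible sequence.*

*(ii) There is a model satisfying (A1)–(A3) with $\nu=1$, $|Y_i|=1$, $r=0$ and $\mu$ uniform on $[-1,1]$, for which $V(0,h)\asymp\log(1/h)$.*

In (ii) the potential is bounded. Thus the exceptional set in Theorem 4.1 cannot be removed, and the logarithm in (4.3) is attained. Part (i) and Theorem 4.1 give the following characterization.

**Corollary 4.1.** *Fix $\nu\ge1$, $p>4$, a kernel satisfying (A4) with $K(1)=0$, and bandwidths as in Theorem 4.1(i). Let $\mu$ be atomless with a finite second moment. The following statements are equivalent.*

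*(a) In every model satisfying (A1)–(A3) with design law $\mu$, we have $\widehat r_n(x)-\bar r=O_{\rm a.co.}(\sqrt{\log n/N_n})$ for $\mu$-almost every $u$.*

*(b) $L(u)<\infty$ for $\mu$-almost every $u$.*

To build the models, call $(W_i)$ a *$\nu$-shift* if it has the following two properties. First, $W_i$ is a fixed square integrable function of $(\omega_i,\omega_{i-1},\dots)$, where the $\omega_t$ are i.i.d. Second, replacing $\omega_{-k}$ by an independent copy changes $W_0$ by at most $C\exp(-ck^{1/\nu})$ in $L^2$. Write $f_h(v)=K(|v-u|/h)$.

**Lemma 4.7.** *Let $W^{(1)},W^{(2)}$ be $\nu$-shifts with marginal law $\mu$. There is a model satisfying (A1)–(A3), with design law $\mu$, $|Y_i|=1$ and $r=0$, in which $c_0=m_2$ and*

$$c_k=\frac18\sum_{g=1}^2\mathrm{Cov}\big(f_h(W_0^{(g)}),f_h(W_k^{(g)})\big),\qquad k\ne0.$$

**Lemma 4.8.** *For every $\mu$ with a finite second moment, there are $\nu$-shifts $W^{(1)},W^{(2)}$ with marginal law $\mu$ such that, for every bounded Borel $f$ and $k\ge1$,*

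$$\sum_{g=1}^2\mathrm{Cov}\big(f(W_0^{(g)}),f(W_k^{(g)})\big)\ge\frac14\iint_{|v-z|<\rho_k}(f(v)-f(z))^2\,\mu(dv)\mu(dz),$$

*where $\rho_k=2^{-J_k}/3$ and $J_k=\lceil(16k)^{1/\nu}\rceil$.*

**Lemma 4.9.** *Let $u=0$. There is a $1$-shift $W$, uniform on $[-1,1]$, such that for small $h$ and $1\le k\le\frac12\log_2(1/h)$ we have $\mathrm{Cov}(f_h(W_0),f_h(W_k))\ge ch$.*

**Proof of Theorem 4.4.** (i) Combine Lemmas 4.7 and 4.8. All the $c_k$ are nonnegative. For $h<\rho_k/2$, restrict the double integral to $|v-u|\le h<|z-u|\le\rho_k/2$. This gives

$$c_k\ge\frac{m_2}{32}\big(G(u,\rho_k/2)-G(u,h)\big).$$

Since $u$ is not an atom, Fatou's lemma yields

$$\liminf_{h\to0}V(u,h)\ge1+\frac1{16}\sum_{k\ge1}G(u,\rho_k/2)>1.$$

The number of $k$ with $\rho_k/2\ge s$ is at least $c(\log^+(1/s))^\nu-C$, with constants depending only on $\nu$. Taking $s=|v-u|$ and integrating against $\mu(dv)$ gives the bound $c_\nu L(u)$. The divergence follows from Theorem 4.2.

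(ii) Apply Lemma 4.7 to two copies of the process in Lemma 4.9. The lags $|k|\le\frac12\log_2(1/h)$ contribute at least $ch\log(1/h)$ to $\sum c_k$. Every $c_k$ is at least $-m_1^2\ge-h^2$. By (4.6), the lags $|k|\ge4b^{-1}\log(1/h)$ contribute $O(h^2)$. As $m_2\le h$, we get $V(0,h)\ge c\log(1/h)$. The upper bound is (4.3). □

## 5. DISCUSSION AND APPLICATIONS

### 5.1. On the effect of local dependence

Consider the setting of [2] at a point that is not an atom, so that $K(1)>0$ and $G=G(u,h)=O(h)$. Let $(h_n)$ be admissible. Since $\psi\le G$ and $1-2/p>1/2$, (4.3) gives

$$V_n\le C\Big\{1+\frac{\chi^{1/2}}G\,G^{1/2}\log^\nu\frac1G\Big\}=C+o\Big(\frac{\chi^{1/2}}G\Big).$$

Hence Theorem 4.2 implies (1.1), and its stochastic term is of strictly smaller order whenever $\psi/G^2\to\infty$. For $\psi\asymp G\asymp h$ and $\nu=1$, the factor multiplying $\log n/(nh)$ under the square root is as follows.

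| Result | Factor |
|---|---|
| The rate (1.1) | $h^{-1/2}$ |
| Theorem 4.2, at every such point | $\log(1/h)$ |
| Theorem 4.1, at almost every such point | $1$ |

We do not treat an estimated index or polynomial covariance decay. Where $L(u)=\infty$, we do not claim that the factor $\Phi$ in (4.1) is optimal.

### 5.2. Application to the confidence intervals

The interval of [2, Section 5.2] is based on the conditional variance $\sigma_0(u)$ alone. Theorem 4.4 shows that this can be too small, because of ties or because the point is exceptional. A block estimator handles both situations. Put

$$q=\lceil\log^{2\nu}n\rceil,\qquad \ell=q\lceil\log n\rceil,\qquad \kappa=\lfloor n/(\ell+q)\rfloor,\qquad I_j=(j-1)(\ell+q)+\{1,\dots,\ell\},\tag{5.1}$$

$$\widehat R_n^2=\sum_{j=1}^\kappa\Big(\sum_{i\in I_j}\big(Y_i-\widehat r_n(x)\big)K_i\Big)^2.$$

**Proposition 5.1.** *Assume (A1)–(A4). Let $(h_n)$ be admissible at $x$, with $\liminf V_n>0$ and $N_nh_n^{2\beta}\to0$. Let $z_{1-\alpha/2}$ be the standard normal quantile. Then the interval*

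$$\widehat r_n(x)\pm z_{1-\alpha/2}\,\widehat R_n\Big/\sum_{i=1}^nK_i$$

*covers $r(u)$ with probability tending to $1-\alpha$.*

## 6. TWO EXAMPLES

**A singular autoregression.** The quasi-associated simulations of [2] are driven by $W_i=\sum_{k\ge0}10^{-k}B_{i-k}$, where the $B_i$ are i.i.d. Binomial$(10,1/4)$. Take $X_i=W_ie_1$, $\theta=e_1$, a nondecreasing Lipschitz link, and i.i.d. $N(0,1)$ errors independent of $W$. The data are associated, hence quasi-associated [4], and (A1) holds with $\nu=1$.

Given the $B_{-k}$ with $k$ odd, knowing that $W_0$ lies in a fixed interval of length $100^{-m}$ determines $B_0,B_{-2},\dots,B_{-2m+2}$. So $\mu$ has a Hölder distribution function. Hence (B2) holds and $L$ is bounded.

The characteristic function of $\mu$ takes the same nonzero value at all the points $2\pi10^m$, $m\geq 0$. By the law of pure types [11], $\mu$ is singular. Thus $G(u,h)/h\to\infty$ for $\mu$-almost every $u$, and assumption (H1) of [2] fails at those points.

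A tie $W_k=W_0$ with $k\geq1$ confines $W_0$ to a finite set, so it has probability zero. Theorems 4.1 and 4.3 therefore apply with $\Sigma(u)=1$ almost everywhere.

**A law with infinite potential.** Let $\mu$ be the law of $\sum_{m\ge1}b_m2^{-2^m}$, where the $b_m$ are independent fair bits. It is atomless, and $G(u,2^{-2^m})\ge2^{-m}$ on its support. If $L(u)$ were finite, $tG(u,e^{-t})$ would tend to $0$ as $t\to\infty$. So $L=\infty$ on the whole support. For the model of Theorem 4.4(i) and $K(1)=0$, the independent-data rate fails at every support point, while (4.1) still holds almost everywhere.

## 7. PROOFS OF THE INTERMEDIATE RESULTS

Write $Z_i=(U_i,Y_i)$ and $[y]_M=\max(-M,\min(y,M))$. We begin with two elementary facts.

Apply Definition 2.1 to functions of $\big(\sum_{k\le d}\langle\theta,e_k\rangle X_i^k,\,Y_i\big)$ and let $d\to\infty$. By dominated convergence, for finite disjoint $I,J$ and bounded Lipschitz $f,g$,

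$$\big|\mathrm{Cov}(f(Z_I),g(Z_J))\big|\le C\,\mathrm{Lip}(f)\,\mathrm{Lip}(g)\sum_{i\in I}\sum_{j\in J}e^{-a|i-j|^{1/\nu}}.\tag{7.1}$$

Next, $\bar K(s)=\sup_{t\ge s}K(t)$ is nonincreasing, and $K\le\bar K\le CK$. Integrating over the level sets of $\bar K^2$ gives, for $g\ge0$,

$$\mathbb E\big[g(U_0)K_0^2\big]\le Cm_2\sup_{0<t\le h}\frac1{G(u,t)}\int_{|v-u|\le t}g\,d\mu.\tag{7.2}$$

Applying this to $|g-g(u)|$ and using Lemma 4.1, we obtain for every $g\in L^1(\mu)$

$$\mathbb E\big[g(U_0)K_0^2\big]/m_2\to g(u)\quad\text{as }h\to0,\text{ for }\mu\text{-almost every }u.\tag{7.3}$$

### Proof of Lemma 4.2

The bound (4.5) follows from (B1) and (7.2). Since $\bar r$ is bounded and $K\le1$, it gives $\mathbb E|\xi_0|^s\le Cm_2$ for $2\le s\le p$.

Let $\alpha\le1$ be the Hölder exponent in (B2), with $\alpha=1$ if $K(1)=0$. Take $0<\delta\le h$ and $t=\delta^{4/\alpha}$. Let $\widetilde K(s)$ equal $K(s/h)$ on $[0,h]$, decrease linearly to $0$ on $[h,h+t]$, and vanish afterwards. Put

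$$F(v,y)=\big([y]_{1/\delta}-\bar r\big)\widetilde K(|v-u|).$$

We have $\|Y_0-[Y_0]_{1/\delta}\|_2\le\delta\|Y_0\|_4^2$. By (B2), $\|\widetilde K(|U_0-u|)-K_0\|_4\le Ct^{\alpha/4}=C\delta$. So, with $C_0=1+4/\alpha$,

$$\|\xi_0-F(Z_0)\|_2\le C\delta,\qquad \mathrm{Lip}(F)\le C\delta^{-C_0}.\tag{7.4}$$

The same two bounds hold for $K_0$ and its approximation $\widetilde K(|U_0-u|)$.

By (7.1), $|c_k|\le C\delta+C\delta^{-2C_0}e^{-a|k|^{1/\nu}}$. Taking $b=a/(2C_0+1)$ and $\delta=e^{-b|k|^{1/\nu}}$ proves (4.6). In particular $\sum|c_k|<\infty$, and $V\ge0$ because it is a limit of normalized variances.

Let $k_0=\big(2b^{-1}\log(1/(hm_2))\big)^\nu$. By (4.6), $\sum_{|k|\ge k_0}|c_k|\le Chm_2$. For every $k$ we have $|c_k|\le c_0\le Cm_2$. For $k\ne0$, Hölder's inequality also gives

$$|c_k|\le\|\xi_0\|_p^2\,\psi^{1-2/p}\le Cm_2(\psi/m_2)^{1-2/p}.$$

Summing over $|k|<k_0$ proves (4.3). □

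### Comparison with independent blocks

We use the notation (5.1), and $n$ is large. Let $I_j'$ consist of the $q$ integers following $I_j$. Put

$$M=\frac{s_n}{\ell\log n},\qquad \xi_i'=[\xi_i]_M-\mathbb E[\xi_0]_M.$$

By (B3), $M$ grows at least like a power of $n$.

Let $\zeta_i$ denote either $\xi_i'$ or $K_i-m_1$. Let $T$ be the sum of the $\zeta_i$ over $\bigcup_{j\le\kappa}I_j$, or over $\bigcup_{j\le\kappa}I_j'$. Let $T^*$ be the sum of independent copies of its $\kappa$ block sums. We claim that, uniformly in $y$,

$$\mathbb P(T^*>y+1)-Cn^{-2}\le\mathbb P(T>y)\le\mathbb P(T^*>y-1)+Cn^{-2},\tag{7.5}$$

and that the same holds for $-T$ and $-T^*$.

Choose $D\ge4$ with $n^{-D}\le h_n$. By (7.4), there is a bounded function $F_n$ with

$$\|\zeta_0-F_n(Z_0)\|_2\le Cn^{-4},\qquad \mathrm{Lip}(F_n)\le Cn^{DC_0}.\tag{7.6}$$

For $\zeta_i=\xi_i'$ we take $F_n=[F]_M-\mathbb E[\xi_0]_M$, so that $|F_n|\le2M$.

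Replacing each $\zeta_i$ by $F_n(Z_i)$ changes $\mathbb Ee^{itT}$ and $\mathbb Ee^{itT^*}$ by at most $C|t|n^{-3}$. After this replacement, split off the blocks one at a time, applying (7.1) to real and imaginary parts. The gaps have length at least $q$, and $q^{1/\nu}\ge\log^2n$. So the total error is at most $Ct^2n^{2DC_0+2}e^{-a\log^2n}$. Therefore

$$|\mathbb Ee^{itT}-\mathbb Ee^{itT^*}|\le C(|t|+t^2)n^{-2}.$$

Let $\varrho$ be a smooth probability density supported in $[-1/2,1/2]$, and let $f=\mathbf 1_{[y,z]}*\varrho$. Then $|\hat f(t)|\le2|\hat\varrho(t)|/|t|$. Fourier inversion gives $|\mathbb Ef(T)-\mathbb Ef(T^*)|\le Cn^{-2}$, uniformly in $y<z$. As $z\to\infty$, $f$ increases to a function lying between $\mathbf 1_{[y+1/2,\infty)}$ and $\mathbf 1_{(y-1/2,\infty)}$. This proves (7.5).

We also use two classical bounds for a sum $T^*$ of independent centered variables, each bounded by $B$, with total variance $\sigma^2$. Bernstein's inequality states that

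$$\mathbb P(|T^*|>y)\le2\exp\{-y^2/(2\sigma^2+2By/3)\}.$$

Kolmogorov's lower bound [17, Theorem 5.2.2] states that for each $\epsilon>0$ there are $z_0,\pi_0>0$ such that

$$\mathbb P(T^*>z\sigma)\ge e^{-(1+\epsilon)z^2/2}\qquad\text{whenever }z\ge z_0\text{ and }zB/\sigma\le\pi_0.$$

### Proof of Lemma 4.3

Take $\zeta_i=K_i-m_1$. For either family of blocks, the block sums are bounded by $\ell$, and $\mathrm{Var}(T^*)\le\kappa\ell^2m_2\le\ell nm_1$. Bernstein's inequality and (7.5) give

$$\mathbb P(|T|>\epsilon nm_1/3)\le2e^{-cnm_1/\ell}+Cn^{-2}.$$

This is summable because $nm_1\ge cn^\gamma$. The indices outside the blocks contribute at most $\ell+q=o(nm_1)$. □

### Proof of Lemma 4.4

Put $\eta_j=\sum_{i\in I_j}\xi_i'$ and $T_n=\sum_{j\le\kappa}\eta_j$. Let $T_n'$ be the corresponding sum over the blocks $I_j'$.

*Truncation.* The event $\Omega_n=\{\max_{i\le n}|\xi_i|>M\}$ has probability at most $Cs_n^2M^{-p}=Cs_n^{2-p}(\ell\log n)^p$. This is summable because $\gamma(p-2)/2>1$. Since $\mathbb E\xi_0=0$, we also have $n|\mathbb E[\xi_0]_M|\le Cs_n^2M^{1-p}\to0$. Hence

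$$|S_n-T_n-T_n'|\le 2M(\ell+q)+o(1)\le Cs_n/\log n\qquad\text{outside }\Omega_n.\tag{7.7}$$

*Variances.* Use $|c_k|\le Cm_2$ for $|k|\le(C_1\log n)^\nu$, and (4.6) for larger lags, where $C_1$ is a large constant. As $m_2\ge1/n$, this gives $\sum_k|k||c_k|\le Cm_2q$. So, uniformly in $l\ge1$,

$$\mathbb E\Big(\sum_{i=1}^l\xi_i\Big)^2=m_2\big(lV_n+O(q)\big).\tag{7.8}$$

Moreover $\|\xi_0-\xi_0'\|_2\le Cm_2^{1/2}M^{1-p/2}=o(m_2^{1/2}/\ell)$. Since $\kappa\ell/n\to1$ and $\kappa q/n\to0$, it follows that

$$\mathrm{Var}(T_n^*)=s_n^2\big(V_n+o(1+V_n)\big),\qquad \mathrm{Var}(T_n'^{\,*})=o\big(s_n^2(1+V_n)\big).\tag{7.9}$$

*Deviations.* Let $y_n=s_n\sqrt{v_n\log n}$. All block sums are bounded by $B=2s_n/\log n$, and $By_n=o(s_n^2v_n)$. For fixed $\tau,\epsilon>0$, Bernstein's inequality, (7.5) and (7.9) give

$$\mathbb P(|T_n|>\tau y_n)\le n^{-\tau^2/2+o(1)}+Cn^{-2},\qquad \mathbb P(|T_n'|>\epsilon y_n)\le Cn^{-2}.$$

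If $v_n=V_n$, Kolmogorov's bound applies with $z\sim\tau\sqrt{\log n}$ and $B/\sigma=O(1/\log n)$. It gives

$$\mathbb P(T_n>\tau y_n)\ge n^{-\tau^2/2-o(1)}-Cn^{-2}.$$

Both assertions now follow from (7.7). □

### Proof of Lemma 4.5

**Step 1: two properties of the potential.** Suppose that $|v-w|\le8h$ and $0\le h'\le8h$. Then $|w-z|\vee h'\le9(|v-z|\vee h)$ for all $z$. Consequently

$$\Phi(v,h)\le C\,\Phi(w,h'),\tag{7.10}$$

where $C$ depends only on $\nu$.

Next, put $\Lambda_i=\Lambda(v,2^{-i})$. Considering only the points within $2^{-i}$ of $v$, we find for $i\geq1$

$$\Lambda_i-\Lambda_{i-1}\ge(\log2)^\nu\, i^{\nu-1}G(v,2^{-i}).$$

Also $\sum_{i\ge1}(\Lambda_i-\Lambda_{i-1})/\Phi(v,2^{-i})\le\int_1^\infty dt/(t\log^2(e+t))<\infty$. Hence

$$\sup_v\ \sum_{j\ge0}(j+1)^{\nu-1}\,\frac{G(v,2^{3-j})}{\Phi(v,2^{3-j})}<\infty.\tag{7.11}$$

**Step 2: proof of (a).** Lemma 4.1, applied to $\rho(dv)=\mathbb E(|Y_0|^p\mid U_0=v)\mu(dv)$, gives (B1) almost everywhere.

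By Jensen's inequality,

$$\Phi(v,0)\le CL(v)^2\le C+C\int\Big(\log^+\frac1{|v-z|}\Big)^{2\nu}\mu(dz).$$

By Fubini's theorem, the measure $\rho(dv)=\Phi(v,0)\,dv$ is therefore locally finite. Now (7.10) and Lemma 4.1 give, for $\mu$-almost every $u$ and small $h$,

$$h\,\Phi(u,h)\le C\rho([u-h/2,u+h/2])\le CG(u,h/2)\le Cm_2.$$

**Step 3: a weighted count of close returns.** Fix integers $R\ge1$ and $A\ge4/a$. For $k\ne0$, put $j(k)=\lfloor|k|^{1/\nu}/A\rfloor$ and

$$Q_k=\frac{1+Y_0^2}{\Phi(U_0,2^{-j(k)})}\,\mathbf 1\big\{|U_0|\le R,\ |U_k-U_0|\le2^{-j(k)}\big\}.$$

We prove that

$$\sum_{k\ne0}\mathbb EQ_k<\infty.\tag{7.12}$$

Fix $k$, and write $j=j(k)$ and $\delta=2^{-j}$. Cover $[-R,R]$ by at most $C2^j$ intervals $[t,t+\delta)$ with $t\in\delta\mathbb Z$. Let $\varphi_t$ be a $2^j$-Lipschitz function with

$$\mathbf 1_{[t-2\delta,\,t+2\delta]}\le\varphi_t\le\mathbf 1_{[t-3\delta,\,t+3\delta]}.$$

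If $U_0\in[t,t+\delta)$ and $|U_k-U_0|\le\delta$, then $\varphi_t(U_0)\varphi_t(U_k)=1$. Put $w(y)=1+\min(y^2,2^j)$. Since $\mathbb E(Y_0^2-2^j)_+\le2^{-j}\mathbb EY_0^4$, (7.10) gives

$$\mathbb EQ_k\le C2^{-j}+C\sum_t\frac{\mathbb E[w(Y_0)\varphi_t(U_0)\varphi_t(U_k)]}{\Phi(t,\delta)}.$$

The function $w(y)\varphi_t(v)$ has Lipschitz constant at most $C2^{2j}$. By (7.1), each numerator is at most

$$\mathbb E[w(Y_0)\varphi_t(U_0)]\ \mathbb E\varphi_t(U_0)+C2^{3j}e^{-aAj}.$$

The error terms add up to at most $C2^{4j}e^{-4j}\le C2^{-j}$.

If $\varphi_t(v)>0$, then $\mathbb E\varphi_t(U_0)\le G(v,8\delta)$, and $\Phi(v,8\delta)\le C\Phi(t,\delta)$ by (7.10). Since $\sum_t\varphi_t\le7$, we obtain

$$\mathbb EQ_k\le C2^{-j}+C\,\mathbb E\Big[(1+Y_0^2)\frac{G(U_0,2^{3-j})}{\Phi(U_0,2^{3-j})}\Big].$$

At most $C(j+1)^{\nu-1}$ lags satisfy $j(k)=j$. So (7.11) proves (7.12).

**Step 4: the set $\mathcal E$.** For integers $l\ge1$ and $k\ne0$, define

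$$g_l(v)=\sum_{|k|\ge l}\mathbb E(Q_k\mid U_0=v),$$

$$g_{k,l}(v)=\mathbb E\big(\varepsilon_0^2\,\mathbf 1\{0<|U_k-U_0|\le1/l\}\mid U_0=v\big).$$

These functions are $\mu$-integrable, the first by (7.12). Both decrease to $0$ almost everywhere as $l\to\infty$.

Let $\mathcal E$ be a Borel set of full measure on which Step 2 applies, these limits hold, and (7.3) holds for all the functions $g_l$, $g_{k,l}$ and $\sigma_k$ (including $\sigma_0$). We require this for every pair $(A,R)$, which involves only countably many conditions.

**Step 5: proof of (b).** Let $u\in\mathcal E$ satisfy (B2). Choose $R\ge|u|+1$ and $A\ge4/\min(a,b)$, with $b$ from Lemma 4.2.

Suppose first that $k\neq0$ and $2^{-j(k)}\ge2h$. We have

$$|\xi_0\xi_k|\le\tfrac12(\xi_0^2+\xi_k^2)\,\mathbf 1\{|U_k-U_0|\le2h\},\qquad \xi_0^2\le C(1+Y_0^2)K_0^2.$$

When $K_0>0$, (7.10) gives $\Phi(U_0,2^{-j(k)})\le C\Phi(u,h)$. By stationarity,

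$$|c_k|\le C\,\Phi(u,h)\,\mathbb E\big[K_0^2(Q_k+Q_{-k})\big].$$

Suppose next that $2^{-j(k)}<2h$. For small $h$ this forces $b|k|^{1/\nu}\ge4\log(1/h)$. By (4.6), these lags together contribute $O(h^2)$, which is $o(m_2)$ by (a).

Summing and applying (7.3), we obtain

$$\limsup_{h\to0}\frac1{m_2\,\Phi(u,h)}\sum_{|k|\ge l}|c_k|\le Cg_l(u),\tag{7.13}$$

with $C$ independent of $l$. The case $l=1$, together with $c_0\le Cm_2$, proves (b).

**Step 6: proof of (c).** By (A3), $|\xi_i-\varepsilon_iK_i|\le Ch^\beta K_i$. Hence, for fixed $k$,

$$c_k=\mathbb E(\varepsilon_0\varepsilon_kK_0K_k)+O(h^\beta m_2).$$

On $\{U_k=U_0\}$ we have $K_k=K_0$. This event therefore contributes

$$\mathbb E[\sigma_k(U_0)K_0^2]=m_2(\sigma_k(u)+o(1)).$$

For $k\neq0$ and $2h\le1/l$, the contribution of $\{U_k\ne U_0\}$ is at most

$$\mathbb E\big[(g_{k,l}+g_{-k,l})(U_0)K_0^2\big]=m_2\big(g_{k,l}(u)+g_{-k,l}(u)+o(1)\big)$$

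in absolute value. Letting $h\to0$ and then $l\to\infty$ shows that $c_k/m_2\to\sigma_k(u)$.

If $L(u)<\infty$, then $\Phi(u,\cdot)$ is bounded. Fatou's lemma and (7.13) give $\sum_k|\sigma_k(u)|<\infty$. Since $g_l(u)\to0$, (7.13) also allows us to exchange the limit and the sum over $k$. Thus $V(u,h)\to\Sigma(u)$. □

### Proof of Lemma 4.6

The first assertion is (7.8) with $l=n$. If $\liminf V_n>0$, the summands of $T_n^*$ are bounded by $2s_n/\log n=o(s_n\sqrt{V_n})$. By (7.9) and Lindeberg's theorem, $T_n^*/(s_n\sqrt{V_n})$ is asymptotically standard normal. By (7.9) again, $T_n'^{\,*}/(s_n\sqrt{V_n})\to0$ in probability. Inequality (7.5) transfers both statements to $T_n$ and $T_n'$, and (7.7) concludes. □

### Proof of Lemma 4.7

*The pair $(U_i,Y_i)$.* For $g\in\{1,2\}$ and $y\in\{-1,1\}$, let $W^{g,y}$ be a copy of $W^{(g)}$, the four copies being independent. Let $(g_i,Y_i)$ be i.i.d., uniform on $\{1,2\}\times\{-1,1\}$ and independent of these copies. Put $U_i=W_i^{g_i,Y_i}$.

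Then $U_i$ has law $\mu$ and is independent of $Y_i$. So $r=\bar r=0$ and $c_0=m_2$. For $k\neq0$, average over the 16 values of $(g_0,Y_0,g_k,Y_k)$. The products of means cancel because of the signs, and only the four terms with $(g_0,Y_0)=(g_k,Y_k)$ carry a covariance. This gives the formula for $c_k$.

*A covariance bound.* We use the martingale projections of Wu [19]. The process $Z_i=(U_i,Y_i)$ is a causal function of i.i.d. innovations. Resampling the innovation at lag $k\ge0$ changes it by at most $\delta_k=C\exp(-ck^{1/\nu})$ in $L^2$.

Let $(\mathcal F_t)$ be the filtration of the innovations, and put $P_t=\mathbb E(\cdot\mid\mathcal F_t)-\mathbb E(\cdot\mid\mathcal F_{t-1})$. The variable $P_tf(Z_I)$ is the conditional expectation, given $\mathcal F_t$, of the change in $f(Z_I)$ caused by resampling innovation $t$. Hence

$$\|P_tf(Z_I)\|_2\le\mathrm{Lip}(f)\sum_{i\in I,\ i\ge t}\delta_{i-t}.$$

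By orthogonality of the projections, for all Lipschitz $f,f'$,

$$|\mathrm{Cov}(f(Z_I),f'(Z_J))|\le\mathrm{Lip}(f)\,\mathrm{Lip}(f')\sum_{i\in I}\sum_{j\in J}d_{|i-j|},\qquad d_k=\delta_k\sum_{t\ge0}\delta_t.\tag{7.14}$$

*The regressor.* Let $\Gamma_i=(\Gamma_i^1,\Gamma_i^2)$ be a centered stationary Gaussian sequence, independent of $Z$, with

$$\mathrm{Cov}(\Gamma_i,\Gamma_j)=d_{|i-j|}\,\Pi\quad(i\ne j),\qquad \Pi=\begin{pmatrix}1&1\\1&-1\end{pmatrix},\qquad \mathrm{Var}(\Gamma_i)=4\sum_{k\ge1}d_k\cdot\mathrm{Id}.$$

It exists by diagonal dominance. Put $X_i=\Gamma_i^1e_1+\Gamma_i^2e_2+U_ie_3$ and $\theta=e_3$. By (7.14), $\lambda_{0,k}\le8d_k$.

It remains to check Definition 2.1. For a centered Gaussian vector $\Gamma$ with covariance matrix $\mathsf C$ and an independent copy $\Gamma'$, the interpolation identity [10] reads

$$\mathrm{Cov}(f(\Gamma),f'(\Gamma))=\int_0^1\mathbb E\big[\nabla f(\Gamma)^\top\mathsf C\,\nabla f'(s\Gamma+\sqrt{1-s^2}\,\Gamma')\big]\,ds$$

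for smooth functions with bounded gradients. Also $|y^\top\Pi z|\le2\|y\|_\infty\|z\|_\infty$. After smoothing, it follows that $\Gamma$ satisfies (7.14) for disjoint $I,J$, with $2d_k$ in place of $d_k$.

For functions of $(\Gamma,Z)$, write

$$\mathrm{Cov}(f,f')=\mathbb E\,\mathrm{Cov}(f,f'\mid Z)+\mathrm{Cov}\big(\mathbb E(f\mid Z),\mathbb E(f'\mid Z)\big).$$

This gives (7.14) with $3d_k$. The absolute covariances of the Gaussian coordinates alone add up to $4d_k$. So Definition 2.1 holds whenever at least two coordinates of $X$ are retained.

If only the first coordinate is retained, the functions depend on $(\Gamma^1,Y)$. The second term above vanishes because the $Y_i$ are independent. The first obeys the bound with $d_k=\mathrm{Cov}(\Gamma_0^1,\Gamma_k^1)$, as required. □

### Proof of Lemma 4.8

*Selectors.* Fix $s\in\{0,1/3\}$. Let $\mathcal P_j$ be the partition of $\mathbb R$ into the cells $[t,t+2^{-j})$ with $t\in s+2^{-j}\mathbb Z$.

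A selector of level $0$ is a random cell of $\mathcal P_0$, drawn according to $\mu$. A selector of level $j\ge1$ chooses one half of each cell of $\mathcal P_{j-1}$ that has positive mass. These choices are independent, with probabilities proportional to the masses of the halves.

Independent selectors $\zeta=(\zeta_0,\zeta_1,\dots)$ determine nested cells, whose closures shrink to a point $\Psi(\zeta)$. These cells have the same joint law as the cells containing a $\mu$-distributed point. So $\Psi(\zeta)$ has law $\mu$.

*The process.* Let $\omega_t$ consist of a uniform mark $\pi_t\in[0,1]$ and selectors $\zeta_{j,t}$, $j\ge0$, all independent. Put $w_0=1$, and for $j\ge1$ let $w_j$ be the largest power of $2$ not exceeding $j^\nu$. Let $t_j(i)$ be the time of the largest mark in $(i-w_j,i]$. Define

$$W_i=\Psi\big((\zeta_{j,t_j(i)})_{j\ge0}\big).$$

Given the marks, $W_i$ has law $\mu$. For $k\ge1$, resampling $\omega_{-k}$ leaves the selectors of all levels $j\le k^{1/\nu}$ in $W_0$ unchanged. It therefore moves $W_0$ by at most $2^{-\lfloor k^{1/\nu}\rfloor}$. So $W$ is a $\nu$-shift.

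*The covariance.* Let $\mathcal S=\{j:t_j(0)=t_j(k)\}$. Given the marks, $W_0$ and $W_k$ share their selectors at the levels in $\mathcal S$ and use independent ones elsewhere. The conditional covariance of $f(W_0)$ and $f(W_k)$ is thus

$$\mathrm{Var}\big(\mathbb E[f(\Psi(\zeta))\mid\zeta_j,\ j\in\mathcal S]\big),$$

computed with $\mathcal S$ held fixed. This is nonnegative and increases with $\mathcal S$. The conditional means do not depend on the marks.

For $w\ge k$, the windows $(-w,0]$ and $(k-w,k]$ have different largest marks with probability at most $2k/w$. The sum of these bounds over the powers of two $w\ge8k$ is at most $1/2$. Since $w_j\ge8k$ for $j>J_k$, the set $\mathcal S$ contains all $j>J_k$ with probability at least $1/2$.

The selectors of levels $j>J_k$ determine a point $\Psi_I$ for each $I\in\mathcal P_{J_k}$ of positive mass. These points are independent, with laws $\mu(\cdot\mid I)$, and

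$$\mathbb E[f(\Psi(\zeta))\mid\zeta_j,\ j>J_k]=\sum_I\mu(I)f(\Psi_I).$$

Therefore

$$\mathrm{Cov}(f(W_0),f(W_k))\ge\frac12\sum_I\mu(I)^2\,\mathrm{Var}f(\Psi_I)=\frac14\sum_I\iint_{I\times I}(f(v)-f(z))^2\,\mu(dv)\mu(dz).$$

We finish with the classical one-third shift. Let $W^{(1)}$ and $W^{(2)}$ correspond to $s=0$ and $s=1/3$. At level $J_k$, every endpoint of one partition is at distance at least $\rho_k$ from every endpoint of the other. So two points at distance less than $\rho_k$ share a cell in at least one partition. Adding the two bounds proves the lemma. □

### Proof of Lemma 4.9

Let the $\pi_t$ be i.i.d. uniform on $[0,1]$, and put

$$R_i=\min\{\pi_{i-k}:\ k\ge0,\ \pi_{i-k}\le2^{-k}\}.$$

The set is nonempty and almost surely finite. The distribution function of $R_0$ on $[0,1]$ is

$$F(t)=1-\prod_{k\ge0}\big(1-\min(t,2^{-k})\big).$$

It is continuous, and $t\le F(t)\le t(\log_2(1/t)+3)$. Let $W_i$ be $F(R_i)$ multiplied by an independent fair sign, so that $W_i$ is uniform on $[-1,1]$. Resampling $\pi_{-k}$ changes $W_0$ with probability at most $2^{1-k}$. So $W$ is a $1$-shift.

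Choose $t$ with $F(t)=h/2$, and put $J=\lfloor\frac12\log_2(1/t)\rfloor$. Since $t\le h$, the lags in the statement satisfy $k\le J$. If one of $\pi_0,\dots,\pi_{-J}$ is at most $t$, then $R_0\le t$ and $R_k\le t$, because $t\le2^{-2J}$. This event has probability at least $cJt\ge c'h$, and on it $|W_0|,|W_k|\le h/2$. Hence $\mathbb E[f_h(W_0)f_h(W_k)]\ge ch$, while the product of the means is at most $h^2$. □

### Proof of Proposition 5.1

By Theorem 4.3 and Lemma 4.3, it suffices to prove that $\widehat R_n^2/(s_n^2V_n)\to1$ in probability.

By (7.9), $\mathbb E\sum_j\eta_j^2\sim s_n^2V_n$. Also

$$\sum_j\mathbb E\eta_j^4\le(2s_n/\log n)^2\sum_j\mathbb E\eta_j^2=o(s_n^4V_n^2).$$

In the covariances $\mathrm{Cov}(\eta_j^2,\eta_l^2)$ with $j\ne l$, replace each $\xi_i'$ by $F_n(Z_i)$ from (7.6). All block sums are bounded by $2\sqrt n$, so the total error is at most $C\kappa^2n^{3/2}\ell n^{-4}=o(1)$. After the replacement, these covariances add up to $o(1)$ by (7.1). Chebyshev's inequality now gives $\sum_j\eta_j^2/(s_n^2V_n)\to1$ in probability.

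Outside $\Omega_n$, the triangle inequality in $\mathbb R^\kappa$ gives

$$\Big|\widehat R_n-\Big(\sum_j\eta_j^2\Big)^{1/2}\Big|\le n\big|\mathbb E[\xi_0]_M\big|+|\widehat r_n(x)-\bar r|\Big(\ell\sum_{i=1}^nK_i^2\Big)^{1/2}.$$

By Theorem 4.3 and $s_n^2\le N_n$, the right side is $O_{\mathbb P}(\sqrt{\ell V_n})=o_{\mathbb P}(s_n\sqrt{V_n})$. □

## REFERENCES

[1] Bertin, K.; Fermin, L. and Padrino, M.A. (2026). Adaptive estimation in regression models for weakly dependent data and explanatory variables with unknown density, arXiv:2611.37593.

[2] Bouzebda, S.; Laksaci, A. and Mohammedi, M. (2022). Single index regression model for functional quasi-associated time series data, *REVSTAT*, **20**(5), 605–631.

[3] Bouzebda, S.; Laksaci, A. and Mohammedi, M. (2023). The k-nearest neighbors method in single index regression model for functional quasi-associated time series data, *Rev. Mat. Complut.*, **36**, 361–391.

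[4] Bulinski, A. and Suquet, C. (2001). Normal approximation for quasi-associated random fields, *Statist. Probab. Lett.*, **54**, 215–226.

[5] Collet, P. (2001). Statistics of closest return for some non-uniformly hyperbolic systems, *Ergodic Theory Dynam. Systems*, **21**, 401–420.

[6] Devroye, L. (1981). On the almost everywhere convergence of nonparametric regression function estimates, *Ann. Statist.*, **9**, 1310–1319.

[7] Douge, L. (2018). Nonparametric regression estimation for quasi-associated Hilbertian processes, arXiv:1805.02422.

[8] Evans, L.C. and Gariepy, R.F. (1992). *Measure Theory and Fine Properties of Functions*, CRC Press, Boca Raton.

[9] Ferraty, F.; Peuch, A. and Vieu, P. (2003). Modèle à indice fonctionnel simple, *C. R. Math. Acad. Sci. Paris*, **336**, 1025–1028.

[10] Houdré, C.; Pérez-Abreu, V. and Surgailis, D. (1998). Interpolation, correlation identities, and inequalities for infinitely divisible variables, *J. Fourier Anal. Appl.*, **4**, 651–668.

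[11] Jessen, B. and Wintner, A. (1935). Distribution functions and the Riemann zeta function, *Trans. Amer. Math. Soc.*, **38**, 48–88.

[12] Krzyżak, A. and Pawlak, M. (1987). The pointwise rate of convergence of the kernel regression estimate, *J. Statist. Plann. Inference*, **16**, 159–166.

[13] Matsuoka, D.H. and Torrent, H.S. (2026). Strong consistency of the local linear estimator for a generalized regression function with dependent functional data, arXiv:2603.04690.

[14] Newman, C.M. (1980). Normal fluctuations and the FKG inequalities, *Comm. Math. Phys.*, **74**, 119–128.

[15] Schafgans, M. and Zinde-Walsh, V. (2026). Multivariate kernel regression in vector and product metric spaces, arXiv:2601.03750.

[16] Sköld, M. and Roberts, G.O. (2003). Density estimation for the Metropolis–Hastings algorithm, *Scand. J. Statist.*, **30**, 699–718.

[17] Stout, W.F. (1974). *Almost Sure Convergence*, Academic Press, New York.

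[18] Viennet, G. (1997). Inequalities for absolutely regular sequences: application to density estimation, *Probab. Theory Related Fields*, **107**, 467–492.

[19] Wu, W.B. (2005). Nonlinear system theory: another look at dependence, *Proc. Natl. Acad. Sci. USA*, **102**, 14150–14154.
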